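# Cooperative excitation without probing: logarithmic regret for networks of generic ARX plants with unknown orders and unequal LQ weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a connected network of identical scalar ARX plants, in which sensor $i$ has the stage cost $y^2+\rho_iu^2$. The orders and parameters are unknown, no bound on either is available, and no stabilizing controller is given. We combine diffusion least squares with a modified local information criterion. Each sensor always applies its optimal controller for the selected model, with no probing signal. The noise is conditionally sub-Gaussian with covariance $\sigma^2I$, and the plant is *regular*: it is stabilizable, and its optimal closed loop depends on the weight. Almost every plant of any positive orders is regular. If at least two weights differ, then almost surely the closed loop is cooperatively persistently exciting of every order, all sensors identify the orders and parameters, and the regret is $(C_\star+o(1))\log T$ with an explicit constant. For Gaussian noise and almost every plant, no policy has a smaller upper limit of regret over $\log T$, even if it is centralized and knows the orders. If all weights are equal and the noise is Gaussian, no policy has regret $o(\sqrt T)$ in probability on a set of plants of positive measure.

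## 1. Introduction

A model that is identified for control must often be identified under control, and this applies to its orders as well as its coefficients. Order estimators for feedback systems were developed in [2, 3]. Like the least squares (LS) theory of Lai and Wei [4], they need the smallest eigenvalue of the information matrix to grow fast enough. For sensor networks, Xie, Zhang and Guo [5] showed that diffusion LS only needs such growth for the pooled matrix. Gan and Liu [1] introduced a local information criterion (LIC) and proved that this *cooperative excitation* also suffices to estimate the orders. Their results allow feedback, but excitation remains a hypothesis on the signals. They leave open whether a network of well-performing adaptive controllers can satisfy it, and at what cost.

For one loop, excitation conflicts with performance. Minimum variance control admits logarithmic regret [6, 7, 8]. Once the input is penalized, however, optimal feedback hides a parameter direction on which the optimal gain depends [9, 10]. Adaptive linear quadratic (LQ) control therefore uses deliberate excitation [11], and its minimax regret is of order $\sqrt T$ [12].

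Polylogarithmic rates are known under additional structure [13, 14]. Zhaobo Liu characterized logarithmic local minimax regret near a known nominal model [15]. He also studied LQG control on fixed parameter sets, including logarithmic rates without probing [16]. Vignola, Zeilinger and Lee [17] obtained $O(\log^2T)$ regret under an identifiability condition, given a stabilizing controller and an initial exploration phase. These results concern one decision maker and a prescribed parametric family.

A network has another source of information, since its members may have different objectives. It is classical that data from several different regulators can restore identifiability [18]. Woo, Joshi and Chi [19] use reward diversity in place of exploration in federated reinforcement learning. For networks of identical unknown linear plants, Chang and Shahrampour [20] use explicit exploration and a different benchmark. The difficulty in our setting is that the regulators come from an estimated model whose orders may be wrong. They may therefore coincide, or destabilize the plant.

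In this paper we show that one pair of unequal weights is enough. The contributions are as follows.

- We give a distributed algorithm that uses no probing, no randomization, no initial stabilizer and no bound on the orders or parameters. For every regular plant, under Assumptions 2.1 and 2.2 and with weights not all equal, cooperative excitation is a *consequence* of the algorithm. The orders and parameters are estimated consistently, although the Lai–Wei condition fails at every single sensor (Theorem 3.5 and Remark 3.3).
- Under the same assumptions, the regret divided by $\log T$ converges almost surely to an explicit constant (Theorem 3.6). For Gaussian noise and almost every plant, this constant is optimal among centralized policies that know the orders (Theorem 3.7). Unknown orders and local communication thus cost nothing to first order.
- For equal weights and Gaussian noise, every policy fails to have regret $o(\sqrt T)$ in probability at almost every plant (Theorem 4.2). This adapts the argument of [12] and shows that unequal weights are necessary.

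Section 2 formulates the problem. Sections 3 and 4 treat unequal and equal weights, and Section 5 concludes.

## 2. Problem formulation

### 2.1. Some preliminaries

Norms are Euclidean, and $e_1$ is the first coordinate vector. Constants $C$ may change from line to line and depend on the plant and the sample path, but never on time. We write $f_t=\tilde O(t^\alpha)$ if $f_t=O(t^{\alpha+\varepsilon})$ for every $\varepsilon>0$.

The $n$ sensors communicate over an undirected graph with weight matrix $\mathcal A=(a_{ij})$. The neighbors of $i$ are $N_i=\{j:a_{ij}>0\}$, and $a_{ij}^{(l)}$ denotes an entry of $\mathcal A^l$.

**Assumption 2.1.** The graph is connected, and $\mathcal A$ is symmetric and stochastic with positive diagonal.

Let $D_{\mathcal G}$ be the diameter. There are then $a_{\min}>0$ and $\mu_0<1$ such that
$$a_{ij}^{(l)}\ge a_{\min}\quad(l\ge D_{\mathcal G}),\qquad |a_{ij}^{(l)}-1/n|\le\mu_0^l\quad(l\ge1).\tag{2.1}$$

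**Lemma 2.1** ([21, Theorems 2.17 and 2.18]). *Let $\{\Delta_t,\mathcal F_t\}$ be a martingale difference sequence with finite conditional variances, and let $s_T=\sum_{t\le T}E[\|\Delta_t\|^2|\mathcal F_{t-1}]$. Almost surely, $\sum_t\Delta_t$ converges on $\{s_\infty<\infty\}$, and $\sum_{t\le T}\Delta_t=O(1+s_T^\gamma)$ for every $\gamma>1/2$.*

### 2.2. Plant model and control objective

Sensor $i$ operates the plant
$$y_{t+1,i}=\sum_{l=1}^{p_0}b_l^*y_{t+1-l,i}+\sum_{l=1}^{q_0}c_l^*u_{t+1-l,i}+w_{t+1,i},\tag{2.2}$$
where $y_{t,i}=0$ for $t\le0$ and $u_{t,i}=0$ for $t<0$. Its stage cost is $y_{t,i}^2+\rho_iu_{t,i}^2$, and it knows its own weight $\rho_i>0$. The inputs and the noise vector $W_t=(w_{t,1},\dots,w_{t,n})^T$ are adapted to a filtration $\{\mathcal F_t\}$.

**Assumption 2.2.** There are deterministic constants $\sigma,\kappa>0$, unknown to the sensors, such that for all $t$ and $s\in\mathbb R^n$,
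$$E[W_{t+1}W_{t+1}^T|\mathcal F_t]=\sigma^2I,\qquad E[e^{s^TW_{t+1}}|\mathcal F_t]\le e^{\kappa^2\|s\|^2/2}.$$

The noise is then a martingale difference sequence with bounded conditional moments of every order, and $W_t=O(\sqrt{\log t})$ a.s.

A *model* $\theta=(b_1,\dots,b_p,c_1,\dots,c_q)^T$ has orders $(p,q)$ if $b_pc_q\ne0$. All orders are at least one, and $\theta^*$ denotes the true model. Put
$$A(z)=1-\sum_lb_lz^l,\qquad B(z)=\sum_lc_lz^l,$$
$$\varphi_{t,i}(p,q)=(y_{t,i},\dots,y_{t-p+1,i},u_{t,i},\dots,u_{t-q+1,i})^T.$$
The state $x_{t,i}(p,q)$ is $\varphi_{t,i}(p,q)$ with $u_{t,i}$ deleted. Objects of different orders are compared by padding the output lags and the input lags with zeros. In any orders at least its own, a model has the state equation $x_{t+1}=Fx_t+gu_t+e_1w_{t+1}$, where
$$F(\theta)x+g(\theta)u=F(0)x+g(0)u+e_1\theta^T\varphi.\tag{2.3}$$
The shift matrix $F(0)$ is nilpotent, and its first row is zero.

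A model is *stabilizable* if $A$ and $B$ have no common zero in $|z|\le1$. The pair $(F,g)$ is then stabilizable, and $(e_1^T,F)$ is always detectable. By Riccati theory [22], for each $\rho>0$ there are unique $\Pi\ge0$ and $K$ such that $\bar F=F+gK$ is stable and
$$\Pi=e_1e_1^T+F^T\Pi\bar F,\qquad \rho K+g^T\Pi\bar F=0.\tag{2.4}$$
They are real analytic in $(\theta,\rho)$. The feedback $u=K(\theta,\rho)x$ is the unique optimal control, so enlarging the orders only pads $K$ with zeros.

Put $\Lambda=\rho+g^T\Pi g$. Completing the square gives
$$y_t^2+\rho u_t^2=\Lambda(u_t-Kx_t)^2+x_t^T\Pi x_t-x_{t+1}^T\Pi x_{t+1}+2w_{t+1}e_1^T\Pi(Fx_t+gu_t)+\Pi_{11}w_{t+1}^2.\tag{2.5}$$
We write $K_i,\Lambda_i,\bar F_i$ for the values at $(\theta^*,\rho_i)$, and define the *regret* of the network by
$$R_T=\sum_{i=1}^n\sum_{t<T}\Lambda_id_{t,i}^2,\qquad d_{t,i}=u_{t,i}-K_ix_{t,i}.$$

The optimal impulse response of a stabilizable model is
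$$Y_\rho(z)=\sum_{l\ge0}e_1^T\bar F^le_1z^l,\qquad U_\rho(z)=\sum_{l\ge0}K\bar F^le_1z^l.$$
It is the unique minimizer of $\|Y\|^2+\rho\|U\|^2$ among power series with square-summable coefficients that satisfy $AY-BU=1$.

**Definition.** A stabilizable model is *regular* if $(Y_\rho,U_\rho)$ is not the same for all $\rho>0$. The set of regular models of orders $(p,q)$ is $\Theta_{p,q}\subset\mathbb R^{p+q}$.

**Lemma 2.2.**

1. *If $\theta$ is regular and $\rho\ne\rho'$, then $Y_\rho U_{\rho'}-Y_{\rho'}U_\rho\not\equiv0$.*
2. *The set $\Theta_{p,q}$ is open. It contains every model of orders $(p,q)$ for which no zero of $A$ is a zero of $B$ or the reciprocal of one. In particular, its complement has Lebesgue measure zero.*

*Proof.* A feasible pair $(Y,U)$ is optimal for $\rho$ exactly when
$$\langle Y,\delta Y\rangle+\rho\langle U,\delta U\rangle=0\quad\text{whenever }A\,\delta Y=B\,\delta U.$$
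If this holds for two weights, both inner products vanish, and it holds for all weights. Hence a regular model has different responses $(Y,U)$ and $(Y',U')$ at $\rho$ and $\rho'$. If $YU'=Y'U$, then
$$U'=U'(AY-BU)=U(AY'-BU')=U,$$
and similarly $Y'=Y$, a contradiction. This proves part 1. It also shows that a stabilizable model is regular exactly when its responses at $\rho=1$ and $\rho=2$ differ, which is an open condition.

Now let a model satisfy the condition on the zeros, so that it is stabilizable, and suppose it is not regular. Put $A^\#=z^pA(1/z)$ and $B^\#=z^qB(1/z)$. Taking $(\delta Y,\delta U)=(z^kB,z^kA)$ gives $\langle Y,z^kB\rangle=\langle U,z^kA\rangle=0$ for all $k\ge0$. Thus $\hat Y=B^\#Y$ and $\hat U=A^\#U$ are polynomials, and $\deg\hat U<p$. The constraint becomes
$$AA^\#\hat Y-BB^\#\hat U=A^\#B^\#.$$
The polynomial $A^\#$ has degree $p$ and is coprime to $BB^\#$. It therefore divides $\hat U$, so $\hat U=0$ and $A\hat Y=B^\#$. Then every zero of $A$ is the reciprocal of a zero of $B$, a contradiction.

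Finally, the condition on the zeros is the nonvanishing of a resultant, and it holds for $B=z^q$. It therefore fails only on a null set. ∎

Regular plants may be unstable or nonminimum phase, and may have any input delay. Every first-order plant with $b_1c_1\ne0$ is regular.

## 3. Case I: The weights are not all equal

**Assumption 3.1.** The plant $\theta^*$ is regular, and two weights differ, say $\rho_1\ne\rho_2$.

In the true orders, let $\Sigma_i$ and $\Gamma_i$ be the stationary covariances of $x_{t,i}$ and $\varphi_{t,i}$ under $u=K_ix$. Let $D_i$ be the Jacobian of $K(\theta,\rho_i)^T$ with respect to $\theta$ at $\theta^*$. Define
$$\Gamma=\sum_i\Gamma_i,\qquad H=\sum_i\Lambda_iD_i^T\Sigma_iD_i,\qquad C_\star(\theta^*)=\sigma^2\operatorname{tr}(H\Gamma^{-1}).\tag{3.1}$$

To see that $\Gamma$ is invertible, write $\eta^T\varphi_t=\eta_y(z)y_t+\eta_u(z)u_t$, where $z$ is the backward shift. Then
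$$\eta^T\Gamma\eta=\sigma^2\sum_i\|\eta_yY_{\rho_i}+\eta_uU_{\rho_i}\|^2,$$
which is positive for $\eta\ne0$ by Lemma 2.2.

A model that is not regular gives all sensors the same controller, and the resulting data may never contradict it. We therefore replace the penalty $p+q$ in the LIC of [1] by
$$J(\theta)=p+q+\|\theta\|^2+\frac1{\operatorname{dist}(\theta,\mathbb R^{p+q}\setminus\Theta_{p,q})},\qquad\theta\in\Theta_{p,q}.$$
This function is locally Lipschitz on $\Theta_{p,q}$ and has compact sublevel sets. It also satisfies $J(\theta)\ge1/\min\{|b_p|,|c_q|\}$.

Fix nondecreasing sequences of positive integers such that
$$h_t\to\infty,\quad h_t\le t+1,\qquad\tau_k\to\infty,\quad\tau_k^2=o(\log k).$$
Put $\phi_{t,i}=\varphi_{t,i}(h_t,h_t)$. Define epochs $I_k=[t_k,t_{k+1})$ by $t_0=0$ and $t_{k+1}=t_k+\tau_k$. Models are ordered lexicographically by $(p,q,\theta)$.

**Algorithm 1.** Sensor $i$ starts with $G_{0,i}=0$, $f_{0,i}=0$ and any regular model $\vartheta_{0,i}$.

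*Step 1 (Diffusion).* At every instant, update
$$G_{t+1,i}=\sum_{j\in N_i}a_{ij}(G_{t,j}+\phi_{t,j}\phi_{t,j}^T),\qquad f_{t+1,i}=\sum_{j\in N_i}a_{ij}(f_{t,j}+\phi_{t,j}y_{t+1,j}).$$

*Step 2 (Order and parameter estimation).* Put $\ell_{t,i}=\log(3+t+\operatorname{tr}G_{t,i})$. Let $\hat\theta_{t,i}$ be the first minimizer over $\bigcup_{p,q\le h_t}\Theta_{p,q}$ of
$$L_{t,i}(\theta)=\theta^TG_{t,i}\theta-2\theta^Tf_{t,i}+\ell_{t,i}^2J(\theta).$$
Denote its orders by $(p_{t,i},q_{t,i})$.

*Step 3 (Agreement).* At time $t_k$, take $\hat\theta_{t_k,i}$ as the candidate. In each of the next $\tau_k$ rounds, replace it by the first of the candidates held in $N_i$. Call the result $\vartheta_{k+1,i}$.

*Step 4 (Control).* For $t\in I_k$, apply $u_{t,i}=K(\vartheta_{k,i},\rho_i)x_{t,i}$.

**Remark 3.1.** Step 1 is the information form of the diffusion LS of [5]. Modifying or penalizing estimates to keep them controllable goes back to [23, 24, 11]. Here the penalty also bounds the orders and keeps the controllers of different sensors apart. No sensor needs to know $n$, $D_{\mathcal G}$ or another sensor's weight.

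**Remark 3.2.** For plants satisfying the zero condition in Lemma 2.2, one may search only over such models and replace the last term of $J$ by $|b_pc_q\operatorname{Res}(A,BB^\#)|^{-1}$. The proofs are the same, since sublevel sets remain compact and bounded away from $b_pc_q=0$.

We first prove four lemmas under Assumptions 2.1, 2.2 and 3.1. Put $J^*=J(\theta^*)$ and $\Theta_0=\{\theta:J(\theta)\le2J^*\}$. The first lemma needs neither stability nor excitation.

**Lemma 3.1.** *Almost surely, for all large $t$ and all $i$,*
$$\hat\theta_{t,i}\in\Theta_0,\qquad(\hat\theta_{t,i}-\theta^*)^TG_{t,i}(\hat\theta_{t,i}-\theta^*)\le3J^*\ell_{t,i}^2.$$

*Proof.* We drop the indices $t,i$. Step 1 gives
$$G=\sum_j\sum_{s<t}a_{ij}^{(t-s)}\phi_{s,j}\phi_{s,j}^T,\qquad f=G\theta^*+S+\beta,\qquad S=\sum_j\sum_{s<t}a_{ij}^{(t-s)}\phi_{s,j}w_{s+1,j}.\tag{3.2}$$
The term $\beta$ comes from the finitely many $s$ with $h_s<\max\{p_0,q_0\}$, so it is bounded in $t$.

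Let $G_m,S_m$ be the restrictions to orders $(m,m)$. The weights lie in $[0,1]$, so successive conditioning gives
$$E\exp(v^TS_m-\kappa^2v^TG_mv/2)\le1$$
for fixed $t,m,v$. As in the method of mixtures [25], we integrate over $v\sim N(0,\kappa^{-2}I)$ and obtain
$$E\Big[\det(I+G_m)^{-1/2}\exp\big(S_m^T(I+G_m)^{-1}S_m/(2\kappa^2)\big)\Big]\le1.$$
The integrand exceeds $t^2m^2$ with probability at most $(tm)^{-2}$. By the Borel–Cantelli lemma, for all large $t$ and simultaneously for all $m$,
$$S_m^T(I+G_m)^{-1}S_m\le\kappa^2\big(2m\ell+4\log(tm)\big)\le10\kappa^2m\ell.$$

Put $v=\hat\theta-\theta^*$ and $J=J(\hat\theta)$. Then $v$ is supported on orders $(m,m)$ for some $m\le J+J^*$, and $\|v\|^2\le2(J+J^*)$. Hence
$$2v^T(S+\beta)\le\tfrac12v^TGv+C\ell(J+J^*).$$
For large $t$, the model $\theta^*$ is a competitor in Step 2, and $C\ell\le\ell^2/3$. Therefore
$$0\ge L(\hat\theta)-L(\theta^*)=v^TGv-2v^T(S+\beta)+\ell^2(J-J^*)\ge\tfrac12v^TGv+\tfrac23\ell^2J-\tfrac43\ell^2J^*.$$
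Both assertions follow. ∎

In the next two proofs we fix any integer $m\ge2J^*$ and use orders $(m,m)$. The set $\Theta_0$ is then a compact set of stabilizable models in $\mathbb R^{2m}$. On this set the gains are bounded, and $\|\bar F(\theta,\rho_i)^l\|\le C\mu^l$ for some $\mu<1$.

The following lemma bounds the signals by counting the epochs in which the model predicts badly. A related count is used in [26].

**Lemma 3.2.** *Under Algorithm 1, $y_{t,i}$ and $u_{t,i}$ are $\tilde O(1)$ a.s.*

*Proof.* By Lemma 3.1 and Step 3, there is a random $k_0$ with the following properties for $k\ge k_0$. We have $\tau_{k-2}\ge D_{\mathcal G}$ and $h_{t_k}\ge m$. All sensors use the same model $\vartheta_k$, which equals some $\hat\theta_{t_{k-1},j}$ and satisfies the conclusions of Lemma 3.1. Put
$$v_k=\vartheta_k-\theta^*,\qquad\Phi_k=\sum_i\sum_{t\in I_k}\varphi_{t,i}\varphi_{t,i}^T,\qquad Z_k=\Big(\sum_i\|x_{t_k,i}\|^2\Big)^{1/2}.$$

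Fix a large $T$ and consider the epochs with $k\ge k_0$ and $t_k\le T$. Their maximal length $\tau$ satisfies $\tau^2=o(\log T)$. Let
$$X_T=\max_{i,\,t\le T}\|x_{t,i}\|,\qquad\bar\ell=\log(3+T+X_T),\qquad\omega=\max_{t\le2T}\|W_t\|.$$
Then $\ell_{t,i}\le C\bar\ell$ for $t\le T$. Lemma 3.1, (2.1) and (3.2) yield
$$v_k^T\Big(\sum_{l=k_0}^{k-3}\Phi_l\Big)v_k\le C\bar\ell^2.\tag{3.3}$$

Since the gains are bounded,
$$\max_{t_k\le t\le t_{k+1}}\Big(\sum_i\|x_{t,i}\|^2\Big)^{1/2}+(\operatorname{tr}\Phi_k)^{1/2}\le e^{C\tau}(Z_k+\omega).\tag{3.4}$$
By (2.3), during $I_k$ we also have
$$x_{t+1,i}=\bar F(\vartheta_k,\rho_i)x_{t,i}+e_1(w_{t+1,i}-v_k^T\varphi_{t,i}).$$
As $\tau_k\to\infty$, we may take $k_0$ so large that, for some $C_1\ge1$,
$$Z_{k+1}\le\tfrac14Z_k+C_1\big(\omega+(v_k^T\Phi_kv_k)^{1/2}\big).\tag{3.5}$$

Set $\zeta=Z_{k_0}+8C_1\omega+\bar\ell$. Call epoch $k$ *bad* if $Z_k\ge\zeta$ and $Z_{k+1}>Z_k/2$. For a bad epoch, (3.4) and (3.5) show that $\bar\Phi_k=\Phi_k/Z_k^2$ satisfies
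$$v_k^T\bar\Phi_kv_k\ge(8C_1)^{-2},\qquad\operatorname{tr}\bar\Phi_k\le e^{C\tau}.$$
Let $k_1<\dots<k_N$ be the bad epochs in one residue class modulo 3, and let $V_j=I+\sum_{l=1}^j\bar\Phi_{k_l}$. By (3.3),
$$v_{k_j}^TV_{j-1}v_{k_j}\le\|v_{k_j}\|^2+C\bar\ell^2/\zeta^2\le C.$$
Thus $V_{j-1}^{-1/2}\bar\Phi_{k_j}V_{j-1}^{-1/2}$ has an eigenvalue of at least some $\delta>0$ that does not depend on $j$ or $T$. Consequently
$$(1+\delta)^N\le\det V_N\le(1+Ne^{C\tau})^{2m}.$$
There are therefore at most $C\tau$ bad epochs in all.

Given $k$, start from the last $k'\le k$ with $Z_{k'}<\zeta$, which exists because $Z_{k_0}<\zeta$. By (3.4), $Z_{k'+1}\le2e^{C\tau}\zeta$. Each later epoch before $k$ either halves $Z$, or is bad and multiplies it by at most $2e^{C\tau}$. Hence
$$X_T\le X_{t_{k_0}}+e^{C\tau^2}\zeta\le T^{o(1)}\log(3+T+X_T),$$
which implies $X_T=\tilde O(1)$. ∎

**Lemma 3.3** (Cooperative excitation). *Under Algorithm 1, for all orders $(p,q)$,*
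$$\liminf_{T\to\infty}\frac1T\lambda_{\min}\Big(\sum_i\sum_{t<T}\varphi_{t,i}(p,q)\varphi_{t,i}^T(p,q)\Big)>0\quad\text{a.s.}$$

*Proof.* It suffices to treat orders $(m,m)$, since $m$ may be arbitrarily large. For $\vartheta\in\Theta_0$, write the law $u=K(\vartheta,\rho_i)x$ as $\alpha_i(z)u=\gamma_i(z)y$. These polynomials have degree less than $m$, and $\alpha_i(0)=1$. The optimal responses of the model $\vartheta$ satisfy $\alpha_iU_{\rho_i}=\gamma_iY_{\rho_i}$, so Lemma 2.2 gives
$$\alpha_1\gamma_2-\alpha_2\gamma_1\not\equiv0.\tag{3.6}$$

Apply this law to the true plant, whose polynomials are $A^*,B^*$. Let $\psi_{l,i}(\vartheta)$, $l\ge0$, be the impulse response from $w$ to $\varphi$. Whether or not this loop is stable, we have the identity of formal power series
$$\sum_{l\ge0}\eta^T\psi_{l,i}z^l=\frac{\eta_y\alpha_i+\eta_u\gamma_i}{A^*\alpha_i-B^*\gamma_i}.$$
The denominator has constant term one, and the numerator has degree less than $2m$. If $\eta^T\psi_{l,i}=0$ for $l<2m$ and $i=1,2$, both numerators vanish, and (3.6) forces $\eta=0$. By compactness, there is $\delta>0$ such that
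$$\sum_{i=1}^2\sum_{l<2m}\psi_{l,i}(\vartheta)\psi_{l,i}^T(\vartheta)\ge\delta I\qquad(\vartheta\in\Theta_0).$$

Let $\chi_t$ indicate the event that $t-2m$ and $t$ lie in one epoch $I_k$ with $\vartheta_{k,1}=\vartheta_{k,2}\in\Theta_0$. This event is $\mathcal F_{t-2m}$-measurable. On it, for $i=1,2$, the vector $\varphi_{t,i}-\sum_{l<2m}\psi_{l,i}w_{t-l,i}$ is $\mathcal F_{t-2m}$-measurable and has norm at most $C\|x_{t-2m,i}\|$. Hence $O_t=\chi_t\sum_{i=1}^2\varphi_{t,i}\varphi_{t,i}^T$ satisfies
$$E[O_t|\mathcal F_{t-2m}]\ge\chi_t\sigma^2\delta I,\qquad E[\|O_t\|^2|\mathcal F_{t-2m}]=\tilde O(1),$$
where the second bound uses Lemma 3.2.

Lemma 2.1, applied along each residue class modulo $2m$, gives
$$\sum_{t<T}\big(O_t-E[O_t|\mathcal F_{t-2m}]\big)=\tilde O(T^{1/2}).$$
Finally, $\sum_{t<T}\chi_t=T-o(T)$ because $\tau_k\to\infty$. ∎

The last lemma applies to arbitrary adapted inputs and serves both the upper and the lower bound. We now use the true orders, and put
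$$M_T=\sum_i\sum_{t<T}\varphi_{t,i}w_{t+1,i}.$$

**Lemma 3.4.** *Almost surely on the event $\{R_T=\tilde O(1)\}$, we have $\varphi_{t,i}=\tilde O(1)$ and*
$$\sum_i\sum_{t<T}\varphi_{t,i}\varphi_{t,i}^T=T\Gamma+\tilde O(T^{1/2}),\qquad M_T=O(\sqrt{T\log\log T}).\tag{3.7}$$
*Moreover, every sequence with*
$$\theta_t-\theta^*=\Gamma^{-1}M_t/t+\tilde O(t^{-1})\tag{3.8}$$
*satisfies, after omitting finitely many terms,*
$$\sum_i\sum_{t<T}\Lambda_i\big((K(\theta_t,\rho_i)-K_i)x_{t,i}\big)^2=(C_\star+o(1))\log T.\tag{3.9}$$

*Proof.* Fix a sensor and drop its index. We have $x_{t+1}=\bar Fx_t+gd_t+e_1w_{t+1}$, with $d_t=\tilde O(1)$ and $\sum_{t<T}|d_t|=\tilde O(T^{1/2})$. Thus $x_t$ and $\varphi_t$ are $\tilde O(1)$. The matrices $E_t=x_tx_t^T-\Sigma$ obey
$$E_{t+1}=\bar FE_t\bar F^T+w_{t+1}(\bar Fx_te_1^T+e_1x_t^T\bar F^T)+(w_{t+1}^2-\sigma^2)e_1e_1^T+|d_t|\tilde O(1).$$
Inverting the linear map $E\mapsto E-\bar FE\bar F^T$ gives
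$$E_t=\Xi_t-\Xi_{t+1}+\Delta_{t+1}+|d_t|\tilde O(1).\tag{3.10}$$
Here $\Xi_t=\tilde O(1)$, and $\Delta_{t+1}$ is a martingale difference with conditional variance $\tilde O(1)$. Since $u_t=Kx_t+d_t$, the matrices $\varphi_{t,i}\varphi_{t,i}^T-\Gamma_i$ have a decomposition of the same form. Summation and Lemma 2.1 prove the first part of (3.7).

For a signed coordinate vector $e$ and $s>0$, the process
$$\exp\Big(s\,e^TM_T-\tfrac12\kappa^2s^2\sum_i\sum_{t<T}(e^T\varphi_{t,i})^2\Big)$$
is a nonnegative supermartingale. It ever exceeds $k^2$ with probability at most $k^{-2}$. Taking $s=(2^{-k}\log k)^{1/2}$ and using the Borel–Cantelli lemma, we obtain $\max_{T\le2^k}e^TM_T=O(\sqrt{2^k\log k})$. This completes (3.7).

Next, let $Q_t$ be adapted matrices with $Q_t=\tilde O(t^{-1})$ and $Q_{t+1}-Q_t=\tilde O(t^{-3/2})$. Summation by parts in (3.10) and Lemma 2.1 show that
$$\sum_t\operatorname{tr}\big(Q_t(x_{t,i}x_{t,i}^T-\Sigma_i)\big)\ \text{ converges},\tag{3.11}$$
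and likewise with $\varphi_{t,i},\Gamma_i$ in place of $x_{t,i},\Sigma_i$. The increments $m_{t+1}=M_{t+1}-M_t$ are $\tilde O(1)$. We may therefore take for $Q_t$ any fixed linear function of $M_tM_t^T/t^2$.

Put $Q=\Gamma^{-1}H\Gamma^{-1}$ and
$$\mathcal Z_T=\sum_{1\le t<T}\frac{M_t^TQM_t}{t(t+1)}.$$
By (3.8),
$$(K(\theta_t,\rho_i)-K_i)x_{t,i}=x_{t,i}^TD_i\Gamma^{-1}M_t/t+\tilde O(t^{-1}).$$
Squaring and using (3.11) shows that the left side of (3.9) is $\mathcal Z_T+O(1)$.

To evaluate $\mathcal Z_T$ we telescope $M_t^TQM_t/t$, as in the classical analysis of LS prediction errors [4, 27]:
$$\mathcal Z_T=M_1^TQM_1-\frac{M_T^TQM_T}{T}+\sum_{1\le t<T}\frac{2M_t^TQm_{t+1}}{t+1}+\sum_{1\le t<T}\frac{m_{t+1}^TQm_{t+1}}{t+1}.$$
The boundary terms are $O(\log\log T)$. The first sum is a martingale. By (3.11) and $Q\Gamma Q\le CQ$, its conditional variances add up to $O(1+\mathcal Z_T)$, so it is $O(1+\mathcal Z_T^{2/3})$.

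In the second sum, replacing each numerator by its conditional mean $\sigma^2\sum_i\varphi_{t,i}^TQ\varphi_{t,i}$ changes the sum by $O(1)$. By (3.11), that sum equals $\sigma^2\operatorname{tr}(Q\Gamma)\log T+O(1)$. Since $\sigma^2\operatorname{tr}(Q\Gamma)=C_\star$, (3.9) follows. ∎

We can now state the main results.

**Theorem 3.5.** *Under Assumptions 2.1, 2.2 and 3.1, Algorithm 1 satisfies, almost surely and for every $i$,*
$$(p_{t,i},q_{t,i})=(p_0,q_0)\ \text{ for all large }t,\qquad\|\hat\theta_{t,i}-\theta^*\|^2=O\Big(\frac{\log\log t}{t}\Big),$$
*and $\sum_{t<T}(y_{t,i}^2+u_{t,i}^2)=O(T)$.*

*Proof.* By (2.1) and Lemma 3.3, the restriction of $G_{t,i}$ to orders $(m,m)$ has smallest eigenvalue at least $t/C$ for large $t$. By Lemma 3.2, $\ell_{t,i}=O(\log t)$. Lemma 3.1 therefore gives $\hat\theta_{t,i}-\theta^*=\tilde O(t^{-1/2})$.

On $\Theta_0$, the last coefficients $b_p$ and $c_q$ are bounded away from zero. Convergence to $\theta^*$ thus forces the orders to equal $(p_0,q_0)$ eventually. Moreover, $d_{t,i}=\tilde O(t^{-1/2})$. Hence $R_T=\tilde O(1)$, and Lemma 3.4 applies.

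Now restrict all quantities to the true orders. Since $\hat\theta_{t,i}$ is an interior minimizer and $J$ is Lipschitz near $\theta^*$,
$$\|G_{t,i}(\hat\theta_{t,i}-\theta^*)-S_{t,i}-\beta_{t,i}\|\le C\ell_{t,i}^2.$$
By (2.1), (3.2) and (3.7),
$$nG_{t,i}=t\Gamma+\tilde O(t^{1/2}),\qquad nS_{t,i}=M_t+\tilde O(1).$$
Thus $\hat\theta_{t,i}$ satisfies (3.8), and the remaining assertions follow from (3.7). ∎

**Remark 3.3.** Let $v_i$ be the vector with $v_i^T\varphi=u-K_ix$. By the next theorem, $\sum_{t<T}(v_i^T\varphi_{t,i})^2=O(\log T)$. Each sensor's own information matrix therefore has $\lambda_{\min}=O(\log T)$, while its $\lambda_{\max}$ is of order $T$. The Lai–Wei condition $\log\lambda_{\max}=o(\lambda_{\min})$ fails at every sensor, although the network is persistently excited.

**Theorem 3.6.** *Let Assumptions 2.1, 2.2 and 3.1 hold. Let $(\bar y_{t,i},\bar u_{t,i})$ be the trajectory under the true optimal controller, driven by the same noise. Under Algorithm 1, almost surely,*
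$$\lim_{T\to\infty}\frac{R_T}{\log T}=\lim_{T\to\infty}\frac1{\log T}\sum_i\sum_{t<T}\big(y_{t,i}^2+\rho_iu_{t,i}^2-\bar y_{t,i}^2-\rho_i\bar u_{t,i}^2\big)=C_\star(\theta^*).$$

*Proof.* For large $t\in I_k$, all sensors use one model $\hat\theta_{t_{k-1},j}$. Both $t-t_{k-1}$ and $M_t-M_{t_{k-1}}$ are $\tilde O(1)$. The model in use at time $t$ therefore satisfies (3.8), and (3.9) gives the first limit.

The state difference $\tilde x_t=x_{t,i}-\bar x_{t,i}$ obeys $\tilde x_{t+1}=\bar F_i\tilde x_t+gd_{t,i}$. Hence $\tilde x_{t+1}$ is $\mathcal F_t$-measurable, $\tilde x_t=\tilde O(t^{-1/2})$, and $\sum_{t\le T}\|\tilde x_t\|^2\le CR_T$. Subtract the identities (2.5) for the two trajectories and sum over $t$. The boundary term tends to zero, and the martingale $2\sum_{t<T}w_{t+1,i}e_1^T\Pi\tilde x_{t+1}$ is $O(1+R_T^{2/3})$. This gives the second limit. ∎

**Remark 3.4.** The constant $C_\star$ does not depend on the graph. It is also unchanged when every sensor is replaced by $r$ sensors with the same weight, because $H$ and $\Gamma$ are both multiplied by $r$.

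**Remark 3.5.** Coupling in the cost has the same effect as unequal weights. Consider the stage cost $\mathbf y_t^TQ_0\mathbf y_t+\rho\|\mathbf u_t\|^2$ for the stacked signals, where $Q_0>0$ is not a multiple of $I$. An example is $I$ plus a nonzero graph Laplacian. Rotating to an eigenbasis of $Q_0$ preserves (2.2) and Assumption 2.2, and produces the unequal weights $\rho/\lambda_i(Q_0)$. A controller that sees all outputs thus attains $O(\log T)$ regret without probing, for every regular plant.

We next show that $C_\star$ cannot be improved. A *policy* computes all inputs at time $t$ measurably from all outputs up to time $t$ and an independent random seed. It may depend on the true orders, on $\sigma$ and on the weights, but not on $\theta^*$. *Gaussian noise* means that the $W_t$ are independent $N(0,\sigma^2I)$ vectors. The proof follows the Bayesian approach of Lai [6].

**Theorem 3.7.** *Suppose that the noise is Gaussian and the weights are not all equal. For every policy and Lebesgue almost every $\theta^*\in\mathbb R^{p_0+q_0}$,*
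$$\limsup_{T\to\infty}R_T/\log T\ge C_\star(\theta^*)\quad\text{a.s.}$$
*On the event $\{R_T=O(\log T)\}$, the same bound holds a.s. for the lower limit.*

*Proof.* Draw $\theta^*\sim N(0,I)$ independently of the noise and the seed. It is regular a.s. By Fubini's theorem, it suffices to prove the last assertion under the joint law.

Let $\mathcal Y_t$ be generated by the seed and the outputs up to time $t$. The posterior of $\theta^*$ is $N(\theta_t,P_t)$, where
$$P_t^{-1}=I+\sigma^{-2}\sum_i\sum_{s<t}\varphi_{s,i}\varphi_{s,i}^T,\qquad\theta_t-\theta^*=P_t(\sigma^{-2}M_t-\theta^*).$$
The sequence $\theta_t$ is a $\mathcal Y_t$-martingale, and
$$\operatorname{Cov}(\theta_{t+1}|\mathcal Y_t)=P_t-P_{t+1}\le\sigma^{-2}P_t\Big(\sum_i\varphi_{t,i}\varphi_{t,i}^T\Big)P_t.\tag{3.12}$$

Work on $\{R_T=O(\log T)\}$. By (3.7), $P_t=O(1/t)$ and $\theta_t$ satisfies (3.8). Define
$$\nu_{t,i}=u_{t,i}-K(\theta_t,\rho_i)x_{t,i},\qquad\epsilon_{t,i}=(K(\theta_t,\rho_i)-K_i)x_{t,i},$$
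$$\xi_t=\sum_i\nu_{t,i}\Lambda_i(\theta_t)D_i(\theta_t)^Tx_{t,i},$$
where $\Lambda_i(\theta_t)$ and $D_i(\theta_t)$ are evaluated at $\theta_t$. Set all three to zero when $\theta_t\notin\Theta_{p_0,q_0}$, which happens finitely often. The vector $\xi_t$ is $\mathcal Y_t$-measurable.

For large $t$ we have $d_{t,i}=\nu_{t,i}+\epsilon_{t,i}$. Hence (3.9) gives $\sum_i\sum_{t<T}\nu_{t,i}^2=O(\log T)$ and
$$R_T\ge(C_\star+o(1))\log T+2\sum_i\sum_{t<T}\Lambda_i\nu_{t,i}\epsilon_{t,i}.$$
It remains to show that the cross term is $o(\log T)$. A Taylor expansion gives
$$\sum_i\Lambda_i\nu_{t,i}\epsilon_{t,i}=\xi_t^T(\theta_t-\theta^*)+\tilde O(t^{-1})\sum_i|\nu_{t,i}|,$$
and the remainders are summable. With $z_t=\sum_{s=1}^t\xi_s$, summation by parts yields
$$\sum_{t=1}^T\xi_t^T(\theta_t-\theta^*)=z_T^T(\theta_T-\theta^*)-\sum_{t=1}^{T-1}z_t^T(\theta_{t+1}-\theta_t).\tag{3.13}$$

Put $r_k=\sum_i\sum_{2^k\le t<2^{k+1}}\nu_{t,i}^2$. By (3.7) and the Cauchy–Schwarz inequality,
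$$\|z_t\|\le C\sum_{l\le k}2^{l/2}r_l^{1/2}\qquad(t<2^{k+1}).$$
In particular $z_T=O(\sqrt{T\log T})$, so the first term on the right of (3.13) is $O(\sqrt{\log T\log\log T})$.

The second term is a $\mathcal Y_t$-martingale. By (3.12), (3.7) and Young's convolution inequality, its conditional variances add up to at most
$$C\sum_{k\le\log_2T}\Big(\sum_{l\le k}2^{(l-k)/2}r_l^{1/2}\Big)^2\le C\sum_{l\le\log_2T}r_l=O(\log T).$$
By Lemma 2.1, this term is also $o(\log T)$. ∎

## 4. Case II: All weights are equal

Now let $\rho_i=\rho$ for all $i$, which includes the case of a single sensor. For $\theta\in\Theta_{p_0,q_0}$, define $v(\theta)$ by
$$v(\theta)^T\varphi=u-K(\theta,\rho)x.$$
No optimal loop in the network excites this direction. Its role, and the derivative formula below, are known for state feedback [10, 12]. We need to check that the gain changes along it on the states that the scalar ARX noise actually reaches.

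**Lemma 4.1.** *Let $\theta\in\Theta_{p_0,q_0}$. Let $K'$ be the derivative of $K(\cdot,\rho)$ at $\theta$ in the direction $v(\theta)$, and let $\Sigma$ be the stationary state covariance of the optimal loop of $\theta$. Then $K'\Sigma K'^T>0$.*

*Proof.* By (2.3), $F'=-e_1K$ and $g'=e_1$, so $\bar F'=gK'$. Equations (2.4) imply
$$\Pi=e_1e_1^T+\rho K^TK+\bar F^T\Pi\bar F.$$
Differentiating this identity and using the second equation in (2.4) gives $\Pi'=\bar F^T\Pi'\bar F$, so $\Pi'=0$. Differentiating that second equation then gives $K'=-\Lambda^{-1}e_1^T\Pi\bar F$. With $\lambda_l=\Pi\bar F^le_1$, we obtain
$$K'\Sigma K'^T=\sigma^2\Lambda^{-2}\sum_{l\ge1}(e_1^T\lambda_l)^2.$$

Suppose this vanishes. Let $Y_l,U_l$ be the coefficients of the optimal response. By (2.3) and (2.4), for $l\ge0$,
$$\lambda_l=e_1Y_l+F(0)^T\lambda_{l+1},\qquad\rho U_l=-g^T\lambda_{l+1}.$$
Since $F(0)$ is nilpotent and $F(0)^Te_1=0$, iteration gives $\lambda_l=e_1Y_l$. Thus $Y_l=0$ and $\lambda_l=0$ for $l\ge1$, so $Y=1$ and $U=0$. The constraint $AY-BU=1$ now gives $A=1$, which contradicts $p_0\ge1$. ∎

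**Theorem 4.2.** *Suppose that the noise is Gaussian and all weights are equal. For every policy and Lebesgue almost every $\theta^*\in\mathbb R^{p_0+q_0}$, the ratio $R_T/\sqrt T$ does not tend to zero in probability. In particular, $\limsup_TE[R_T]/\sqrt T>0$.*

*Proof.* Write $\mathbb P_\theta$ for the law of the data under the plant $\theta$, and $R_T(\theta)$ for its regret, viewed as a function of the data. Suppose the assertion fails. By Egorov's theorem, there is a compact set $E_0\subset\Theta_{p_0,q_0}$ of positive measure on which
$$E_\theta\min\{1,R_T(\theta)/\sqrt T\}\to0\quad\text{uniformly}.\tag{4.1}$$

Let $\Psi_T(\theta)=\theta+T^{-1/4}v(\theta)$. For large $T$, this map shrinks distances on $E_0$ by a factor of at most two. It also maps $E_0$ into any given open set $O\supset E_0$ once $T$ is large. Since $O\setminus E_0$ can have arbitrarily small measure, the measure of $\{\theta\in E_0:\Psi_T(\theta)\notin E_0\}$ tends to zero. Hence some $\theta\in E_0$ has $\theta^{(T)}=\Psi_T(\theta)\in E_0$ for infinitely many $T$. We consider only these $T$.

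Put $d_{t,i}=v(\theta)^T\varphi_{t,i}$. Under $\mathbb P_\theta$, the log-likelihood ratio of $\theta^{(T)}$ to $\theta$ for the data up to time $T$ is
$$\frac1{\sigma^2T^{1/4}}\sum_i\sum_{t<T}d_{t,i}w_{t+1,i}-\frac1{2\sigma^2\sqrt T}\sum_i\sum_{t<T}d_{t,i}^2.$$
By (4.1), $\sum_i\sum_{t<T}d_{t,i}^2=o_P(\sqrt T)$. The second term and the summed conditional variances of the first therefore tend to zero in probability. So the likelihood ratio tends to one, and the total variation distance between the two laws tends to zero.

Applying (4.1) at $\theta^{(T)}$, we conclude that $R_T(\theta^{(T)})=o_P(\sqrt T)$ under $\mathbb P_\theta$ as well. Since $\Lambda\ge\rho$,
$$\sum_{t<T}\big((K(\theta^{(T)},\rho)-K(\theta,\rho))x_{t,1}\big)^2\le\frac2\rho\big(R_T(\theta)+R_T(\theta^{(T)})\big)=o_P(\sqrt T).\tag{4.2}$$

On the other hand, $x_{t,1}$ differs from the optimal trajectory by a sequence of energy $O(R_T(\theta))=o_P(T)$. Hence $T^{-1}\sum_{t<T}x_{t,1}x_{t,1}^T\to\Sigma$ in probability. The left side of (4.2) is thus $\sqrt T\,(K'\Sigma K'^T+o_P(1))$, which contradicts Lemma 4.1. ∎

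**Remark 4.1.** Lemma 4.1 also connects the two cases. In Case I, take the vector $v_1$ of Remark 3.3. Then
$$C_\star\ge\sigma^2\frac{v_1^THv_1}{v_1^T\Gamma v_1},\qquad v_1^THv_1\ge\Lambda_1K'\Sigma_1K'^T>0,\qquad v_1^T\Gamma v_1=\sum_i(K_i-K_1)\Sigma_i(K_i-K_1)^T.$$
Thus $C_\star>0$. For a fixed plant, $n$ and $\rho_1$, it grows at least like $(\max_i|\rho_i-\rho_1|)^{-2}$ as the weights merge.

## 5. Conclusion

For regular scalar ARX plants with sub-Gaussian noise, two different cost weights supply the cooperative excitation that distributed order estimation requires. One penalized criterion then selects the orders, stabilizes the plants and gives logarithmic regret without probing. For Gaussian noise and almost every plant, its constant is optimal, whereas equal weights rule out regret $o(\sqrt T)$.

The results are asymptotic and give no bound on the initial transient. Step 2 is a nonconvex minimization whose complexity we have not analyzed, and nothing is claimed for the null set of nonregular plants. Extensions to ARMAX noise and to multivariable plants remain to be studied.
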